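# On the limits of linear source separation for high-dimensional nonlinear mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Isomura and Toyoizumi showed that principal component analysis (PCA) recovers $n$ independent sources from $N$ random nonlinear mixtures, up to a rotation, with mean squared error of order $n/N+1/n$. This work determines how far any linear encoder can improve on that rate, even with full knowledge of the mixing. We prove matching lower and upper bounds for general non-polynomial nonlinearities and every $N$ polynomial in $n$. The optimal error is a staircase, whose steps are determined by how the Hermite coefficients of the nonlinearity vary with the input variance. Reaching error $n^{-j}$ takes $n^{3j-1}$ sensors for the sign function, $n^{2j}$ for the error function, and $n^{j+\lceil 2\sqrt j\rceil-1}$ for a hyperbolic tangent of generic slope. For $n\ll N\ll n^3$, we obtain the exact constants and correct the published error floor by a factor that depends on the source kurtosis. Finally, we show that PCA followed by one division, which requires no knowledge of the mixing, can outperform every linear encoder by a factor of $n$.

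## 1 Introduction

Blind source separation (BSS) is the recovery of independent hidden sources from their mixtures alone. For general nonlinear mixtures, the solution is not unique (Hyvärinen & Pajunen, 1999). Nevertheless, according to the asymptotic linearization theorem (Isomura & Toyoizumi, 2021), a wide random two-layer network can be approximately inverted by a linear map. PCA returns a rotated copy of the sources, which is then passed to linear independent component analysis (ICA). The error has a term $n/N$, which decreases as sensors are added, and a floor $1/n$, which does not. It is natural to ask whether this floor is a defect of PCA or a limit of all linear encoders, and what it costs to go below it.

Earlier lower bounds do not resolve this question. For Gaussian sources, unit-norm mixing weights and no offsets, Shevchenko et al. (2023) proved a bound of order $n/N$, which is sharp when $N$ is proportional to $n$. The theory of random features treats polynomial widths (Ghorbani et al., 2021; Hu et al., 2024). It describes a staircase in the degree of the target function, up to an additive $o(1)$ error. For a linear target with $N\gg n$, it therefore says only that the error vanishes. It also places the inputs on a sphere, which removes the effect studied here. Defilippis et al. (2024) obtained multiplicative estimates in terms of the kernel spectrum, under a concentration hypothesis on the eigenfunctions that, as they note, excludes many nonlinear settings.

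In this work, we find the order of the optimal linear error at every polynomial width and for general source distributions. The floor arises because the norm of the source vector fluctuates, which modulates the gain of the sensors. A linear encoder can cancel this modulation to a finite order, but only by using large weights. Our main lower bound shows that no other strategy is cheaper.

## 2 Results

### 2.1 Overview

We use the generative process of Isomura and Toyoizumi, writing $n$ for their $N_s$ and $N$ for their $N_f=N_x$:
$$x=Bf(As+a).\tag{1}$$
The entries of $A\in\mathbb R^{N\times n}$ and $a\in\mathbb R^N$ are independent $\mathcal N[0,1/n]$ variables, and $B$ is invertible. We assume the following throughout.

1. The sources $s_i$ are independent copies of a fixed variable with mean zero, variance one, finite moments of all orders, and infinite support.
2. The function $f$ has at most polynomial growth and finitely many discontinuities, and is not almost everywhere equal to a polynomial.
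3. We let $n\to\infty$ with $n\le N\le n^J$, for an arbitrary fixed $J$.

Constants may depend on $f$, $J$ and the source distribution. We write $\mathrm E$ for the average over sources, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the corresponding $L^2$ inner product and norm. The symbols $\mathbb E$, $O_P$ and $o_P$ refer to the random weights $(A,a)$. The Euclidean norm is $|\cdot|$.

The least error of a linear encoder is
$$\mathcal E\equiv\min_{W,\,c_0}\frac1n\,\mathrm E|s-Wx-c_0|^2.\tag{2}$$
The minimizer may use $A$, $a$, $B$, $f$ and the source distribution. Hence, a lower bound on $\mathcal E$ applies to every linear BSS method, regardless of its learning rule or sample size. The value of $\mathcal E$ does not depend on $B$, and a singular $B$ could only increase it.

We absorb the offsets by defining
$$z\equiv(z_0,\dots,z_n)\equiv(1,s),\qquad q\equiv|z|^2/n,\qquad f_w\equiv f(w\cdot z).$$
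The rows $w_j$ of $(a,A)$ are independent copies of $w\sim\mathcal N[0,I/n]$, and we write $f_j\equiv f_{w_j}$. With the Hermite polynomials $\mathrm{He}_\ell$ and the standard Gaussian measure $\gamma$, define
$$\mu_\ell(t)\equiv t^{-\ell/2}\int f(\sqrt t\,\xi)\,\mathrm{He}_\ell(\xi)\,d\gamma(\xi),\qquad \bar\mu_\ell\equiv\mu_\ell(1).$$
Equivalently, $\mu_\ell(t)$ is the average of the distributional derivative $f^{(\ell)}$ over $\mathcal N[0,t]$. These functions are analytic for $t>0$, and the heat equation gives $\mu_{\ell+2}=2\mu_\ell'$. For every multi-index $\alpha$ of degree $|\alpha|=\ell$, Gaussian integration by parts yields
$$\mathbb E\big[\mathrm{He}_\alpha(\sqrt n\,w)\,f_w\big]=n^{-\ell/2}\mu_\ell(q)\,z^\alpha.\tag{3}$$

In particular, $n\mathbb E[wf_w]=\mu_1(q)z$. Thus, even with infinitely many sensors, the simplest readout returns the sources multiplied by a gain $\mu_1(q)$. Because $q$ fluctuates by order $n^{-1/2}$, this typically leaves a squared error of order $1/n$.

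### 2.2 Linear encoders can cancel the gain fluctuation at a price

Other readouts produce other gains. For $k\ge0$, define
$$V_k\equiv\operatorname{span}\{t^b\mu_{1+r+2b}(t): r,b\ge0,\ r+b\le k\},\qquad d_k\equiv\max_{v\in V_k}\ \operatorname{ord}_{t=1}(1-v),\tag{4}$$
where $\operatorname{ord}$ is the order of vanishing. We call $d_k$ the *contact order*. Because $V_k$ is a finite-dimensional space of analytic functions, the maximum is attained, and $d_k=\infty$ exactly when $1\in V_k$. We set $n^{-\infty}=0$, $V_{-1}=\{0\}$ and $d_{-1}=0$.

The polynomial $z_1z_0^rq^b=\sum_\alpha p_\alpha z^\alpha$ is homogeneous of degree $\ell=1+r+2b$. It has $O(n^b)$ coefficients, each of size $O(n^{-b})$. By equation (3), the readout $\omega(w)=n^{\ell/2}\sum_\alpha p_\alpha\mathrm{He}_\alpha(\sqrt n\,w)$ satisfies
$$\mathbb E[\omega f_w]=s_1q^b\mu_\ell(q),\qquad \mathbb E[\omega^2]=n^\ell\sum_\alpha\alpha!\,p_\alpha^2=O(n^{1+r+b}).$$

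Let $v\in V_k$ attain $d_k$. By linearity, there is a polynomial $\omega$ of bounded degree with $\mathbb E[\omega f_w]=s_1v(q)$ and $\mathbb E[\omega^2]=O(n^{k+1})$. Following the sampling argument of Rahimi and Recht (2008), we replace the expectation by an average over sensors:
$$\mathbb E\Big\|s_1-\frac1N\sum_j\omega(w_j)f_j\Big\|^2\le\|s_1(1-v(q))\|^2+\frac{\mathbb E[\omega^2\|f_w\|^2]}N=O\Big(n^{-d_k}+\frac{n^{k+1}}N\Big).\tag{5}$$
The first term is bounded by Taylor's theorem. The second is bounded by the Cauchy–Schwarz inequality and the estimate $\mathbb E[\omega^4]\le9^{\deg\omega}\mathbb E[\omega^2]^2$ for Gaussian polynomials (O'Donnell, 2014).

### 2.3 Staircase theorem

The best of these encoders is optimal up to a constant factor.

**Theorem 1 (staircase).** *Let*
$$R\equiv\min_{k\ge0}\Big(\frac{n^{k+1}}N+n^{-d_k}\Big).\tag{6}$$
*Then $\mathcal E$ is of exact order $R$, that is, $\mathcal E=O_P(R)$ and $1/\mathcal E=O_P(1/R)$.*

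*Proof.* Because $R\le2$, the minimum is attained at some $k\le J$. Applying equation (5) to each source gives the upper bound.

For the lower bound, take the least $k\ge-1$ such that $n^{k+2}/N\ge n^{-d_{k+1}}$. Then $k\le J$ and $R\le2n^{k+2}/N$. We also have $d_k<\infty$ and $R\le2n^{-d_k}$, by minimality if $k\ge0$ and from $R\le 2$ if $k=-1$.

Consider any residual $\varepsilon=s_1-c_0-\sum_jc_jf_j$, and let $c=(c_1,\dots,c_N)$. We use two facts proved in Methods. First, on an event of probability tending to one, all such residuals satisfy $|c|\le C\|\varepsilon\|$ (Lemma 2). Second, there is a function $\psi$ of the sources, independent of the weights, such that (Lemma 3)
$$\mathrm E[\psi]=0,\quad\langle\psi,s_1\rangle=1,\quad\|\psi\|^2=O(n^{d_k}),\quad\mathbb E\langle\psi,f_w\rangle^2=O(n^{-k-2}).\tag{7}$$
Write $\Phi\psi\equiv(\langle\psi,f_j\rangle)_{j\le N}$. On that event,
$$1=\langle\psi,\varepsilon\rangle+c\cdot\Phi\psi\le\|\varepsilon\|\,\big(\|\psi\|+C|\Phi\psi|\big).$$
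The last factor has second moment $O(n^{d_k}+Nn^{-k-2})=O(1/R)$.

The same argument, on the same event, bounds the reciprocal of the least error $\mathcal E_i$ for each source $s_i$. Because $1/\mathcal E\le n^{-1}\sum_i1/\mathcal E_i$, Markov's inequality completes the proof. $\square$

The contact orders of common nonlinearities are computed in Section 4.5. The last column below gives the order of $N$ that is necessary and sufficient for error $O_P(n^{-j})$, for each integer $j\ge1$.

| Nonlinearity | $d_k$ | Number of sensors |
|---|---|---|
| $\operatorname{sign}(\xi)$ | $\lfloor k/2\rfloor+1$ | $n^{3j-1}$ |
| $\operatorname{erf}(\xi)$ | $k+1$ | $n^{2j}$ |
| $\tanh(\beta\xi)$, for all but countably many $\beta>0$ | $\lfloor(k+2)^2/4\rfloor$ | $n^{j+\lceil2\sqrt j\rceil-1}$ |
| $\operatorname{ReLU}(\xi)$ | $\infty$ | $n^{j+1}$ |

For the sign function, the optimal error remains of order $n^{-j}$ throughout $n^{3j-1}\le N\le n^{3j+1}$. Thus, there are infinitely many plateaus on which multiplying the number of sensors by $n^2$ gains only a constant factor.

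### 2.4 The first plateau depends on the source kurtosis

We now adopt the symmetry assumptions of Isomura and Toyoizumi, in the case where their floor is finite and nonzero:

**(S)** The source distribution is symmetric, $f$ is odd, and $\bar\mu_1\bar\mu_3\ne0$.

Under (S), $d_0=1$. Theorem 1 then shows that their rate $n/N+1/n$ is optimal among all linear encoders for $N\le n^3$.

We can also locate where this optimality ends. Comparing the values and first derivatives of $\mu_1$ and $t\mu_3$ at $t=1$ shows that $d_1\ge2$ exactly when $\bar\mu_1(2\bar\mu_3+\bar\mu_5)\ne\bar\mu_3^2$. Moreover, $d_2\ge2$ always holds because $(t-1)\mu_3\in V_2$. Hence, the first plateau ends at $n^3$ when that inequality holds, and at $n^4$ otherwise. The sign function belongs to the second case.

Let $\kappa\equiv\mathrm E[s_1^4]-3$ and $\sigma^2\equiv\int f^2d\gamma-\bar\mu_1^2$, and define
$$\rho_1\equiv\frac nN\,\frac{\sigma^2}{\bar\mu_1^2},\qquad\rho_2\equiv\frac{\kappa+2}{4n}\,\frac{\bar\mu_3^2}{\bar\mu_1^2}.\tag{8}$$

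**Theorem 2 (exact constants).** *If (S) holds and $n\ll N\ll n^3$, then $\mathcal E=(1+o_P(1))(\rho_1+\rho_2)$.*

The proof is in Section 4.6. The term $\rho_1$ agrees with the formula of Isomura and Toyoizumi for orthogonal $B$, and with the Gaussian bound of Shevchenko et al. for large $N/n$.

However, the published floor is $\bar\mu_3^2/(2n\bar\mu_1^2)$, which must be multiplied by $(\kappa+2)/2$. For Laplace sources, this factor is $5/2$, so no linear encoder attains the published value when $n^2\ll N\ll n^3$. For uniform sources, it is $2/5$. Isomura and Toyoizumi observed an overestimate with ten uniform sources and attributed it to the small dimension. Equation (8) shows that a discrepancy remains as $n\to\infty$.

### 2.5 One division can outperform every linear encoder

The gain $\mu_1(q)$ multiplies the constant coordinate $z_0=1$ as well as the sources, so a ratio removes it. Knudson et al. (2016) used such a ratio to recover the norm of a signal from one-bit measurements with a known matrix. Here, the denominator can be found blindly, because it is the component along the mean input.

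Let $P$ and $\Lambda$ contain the leading $n+1$ eigenvectors and eigenvalues of the *uncentered* matrix $\mathrm E[xx^T]$. Form $u=\Lambda^{-1/2}P^Tx$, and rotate its coordinates $(u_0,\dots,u_n)$ so that $\mathrm E[u]$ points along the positive zeroth axis. Define
$$\hat s\equiv(u_1,\dots,u_n)/[u_0],\tag{9}$$
where $[u_0]$ is $u_0$ clipped to $[1/2,2]$.

For comparison, let $u_{\rm PCA}$ denote the leading $n$ whitened principal components of $x-\mathrm E[x]$. As in the asymptotic linearization theorem, we allow an orthogonal ambiguity $\Omega$ and write $\operatorname{err}(u)\equiv\min_\Omega\mathrm E|u-\Omega s|^2/n$.

**Theorem 3 (divisive normalization).** *Suppose that (S) holds and that $B^TB$ has condition number at most $K$, where $B$ may depend on $A$ and $a$. If*
$$\delta^2\equiv K\Big(\frac{n\log n}N+\frac1{n^2}\Big)\to0,$$
*then $\operatorname{err}(\hat s)=O_P(\delta^2)$. If also $n\delta^2\to0$, then $\operatorname{err}(u_{\rm PCA})=(1+o_P(1))\rho_2$.*

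The proof is in Section 4.7. For bounded $K$, PCA is thus optimal among linear encoders, including the constant, when $n^2\log n\ll N\ll n^3$. It stays on that plateau for all larger polynomial $N$.

In contrast, for the sign function, equation (9) reaches error of order $n^{-2}$ with $n^3\log n$ sensors. At that width, every linear encoder has error at least of order $1/n$, and a linear encoder needs $n^5$ sensors to catch up.

## 3 Discussion

We determined the order of the best linear separation error for the process (1) at every polynomial width. The rate in the asymptotic linearization theorem cannot be improved by a linear encoder until $N$ exceeds $n^3$, or $n^4$ for the sign function. Beyond that point, the error depends on the linear differential relations satisfied by the Gaussian smoothing of $f$. The error function satisfies such a relation and the hyperbolic tangent does not. This is why two sigmoids of similar shape require different powers of $n$.

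Part of the improvement is available to a blind linear encoder. Regressing $\hat s$ on $x$ gives error $O_P(R+\delta^2)$, because orthogonal projection is a contraction. For bounded $K$ and $N\ge n^2\log n$, this is optimal as long as $R$ is at least of order $n^{-2}$. We have not shown that the lower steps can be reached blindly.

Our upper bounds use population averages, and we do not analyze the final ICA stage. The lower bound covers any PCA–ICA cascade, because the cascade is linear. The small offsets in (1) enter the definition of $V_k$, so the table should not be applied to offsets of order one. Some condition on the source support is also necessary: for $s_i=\pm1$, $q$ is constant and the gain does not fluctuate.

## 4 Methods

We use the following standard estimates. We have $q\ge1/n$ and $\|q-1\|_{L^p}=O(n^{-1/2})$ for every $p$. Thus, a fixed deviation of $q$ from one has probability smaller than every power of $n$, and the same holds for the other empirical moments of the sources. Because $|\mu_\ell(t)|\le C(t^C+t^{-C})$, these events are negligible in all Taylor expansions below. Moreover, $\|f_w\|_{L^p}\le C_p(1+|w|)^C$, which gives $\mathbb E\max_j\|f_j\|^4=O(1)$.

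We call $w$ *regular* if $\big||w|^2-1\big|\le n^{-1/4}$ and all its coordinates have magnitude at most $n^{-1/4}$. With probability tending to one, all $N$ rows are regular.

### 4.1 Lemma 1

*For $\psi\in L^2$,*
$$Q(\psi)\equiv\mathbb E\langle\psi,f_w\rangle^2=\sum_{\ell\ge0}Q_\ell(\psi),\qquad Q_\ell(\psi)\equiv n^{-\ell}\sum_{|\alpha|=\ell}\frac{\langle\psi,\mu_\ell(q)z^\alpha\rangle^2}{\alpha!}.$$
*For each fixed $L$, we have $\sum_{\ell\ge L}Q_\ell(\psi)\le C_Ln^{-L/2}\|\psi\|^2$.*

*Proof.* The identity follows from equation (3) and Parseval's identity in $w$. With an independent copy $s'$ of the sources, the tail equals $\mathrm E[\psi(s)\psi(s')\Gamma]$, where
$$\Gamma=\sum_{\ell\ge L}\frac{\mu_\ell(q)\mu_\ell(q')}{\ell!}\Big(\frac{z\cdot z'}n\Big)^\ell.$$
Let $F(t)=\sum_\ell t^\ell\mu_\ell(t)^2/\ell!=\int f(\sqrt t\,\xi)^2d\gamma(\xi)$. The Cauchy–Schwarz inequality gives
$$|\Gamma|\le\Big|\frac{z\cdot z'}{n\sqrt{qq'}}\Big|^L\sqrt{F(q)F(q')}.$$
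All moments of $z\cdot z'/\sqrt n$, $1/q$ and $F(q)$ are bounded. Hence, $\mathrm E[\Gamma^2]^{1/2}=O(n^{-L/2})$, and a second application of Cauchy–Schwarz gives the claim. $\square$

### 4.2 Lemma 2

*Let $\theta_w^\ell\equiv\sum_S\prod_{i\in S}w_is_i$, where $S$ ranges over the $\ell$-element subsets of $\{1,\dots,n\}$. For fixed $\ell$, uniformly over regular $w$,*
$$\langle\theta_w^\ell,f_w\rangle=\frac{\bar\mu_\ell}{\ell!}+o(1),\qquad\|\theta_w^\ell\|^2\le\frac1{\ell!}+o(1).\tag{10}$$
*Moreover, with probability tending to one, every $c\in\mathbb R^N$ and every affine function $g$ of $s$ satisfy $|c|\le C\|g-\sum_jc_jf_j\|$.*

*Proof.* The monomials $\prod_{i\in S}s_i$ are orthonormal, so $\|\theta_w^\ell\|^2\le|w|^{2\ell}/\ell!$.

Along any sequence of regular vectors, $\sum_iw_is_i$ converges in distribution to a standard Gaussian variable $\xi$. The power sums $\sum_i(w_is_i)^p$ converge in probability to one for $p=2$ and to zero for $p\ge3$. By Newton's identities, $(\theta_w^\ell,w\cdot z)$ converges in distribution to $(\mathrm{He}_\ell(\xi)/\ell!,\xi)$. The product $\theta_w^\ell f_w$ is bounded in $L^{4/3}$, so its expectation converges. This proves equation (10).

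Because $f$ is not a polynomial, we can fix $\ell>2J$ with $\bar\mu_\ell\ne0$. For any fixed $g\in L^2$, Bessel's inequality gives $\mathbb E\langle\theta_w^\ell,g\rangle^2\le n^{-\ell}\|g\|^2$. Consider the matrices
$$M_{ij}=\langle\theta_{w_i}^\ell,f_j\rangle,\qquad G_{ij}=\langle\theta_{w_i}^\ell,\theta_{w_j}^\ell\rangle.$$
By independence of the rows, their off-diagonal parts have expected squared Frobenius norm $O(N^2n^{-\ell})=o(1)$. Thus, in operator norm, $M=(\bar\mu_\ell/\ell!)I+o_P(1)$ and $\|G\|_{\rm op}\le1+o_P(1)$.

Let $\varepsilon=g-\sum_jc_jf_j$ with $g$ affine. Because $g$ is orthogonal to every $\theta_{w_i}^\ell$, we have $(Mc)_i=-\langle\theta_{w_i}^\ell,\varepsilon\rangle$. Hence, $|Mc|\le\|G\|_{\rm op}^{1/2}\|\varepsilon\|$, which gives the claim. $\square$

*Remark.* The idea that the high-degree part of an activation acts as a ridge penalty is familiar from Ghorbani et al. (2021). Multilinear test functions allow us to use it for general sources.

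### 4.3 Lemma 3

*If $k\ge-1$ is fixed and $d\equiv d_k<\infty$, then for all large $n$ there is a function $\psi$ satisfying equation (7).*

*Proof.* By the definition of $d$, no element of $V_k$ has the same degree-$d$ Taylor polynomial at $t=1$ as the constant function $1$. Hence, there is a functional $\lambda(v)=\sum_{i=0}^d\lambda_iv^{(i)}(1)$ with
$$\lambda(1)=1,\qquad\lambda(v)=0\quad\text{for all }v\in V_k.$$
We first represent this functional by a function of the sources, and then bound the correlations of that function with the sensors.

Set $L=2(d+k+2)$ and $D=d+k+1\ge d$. For $1\le p\le L$, define
$$m_p=\frac1n\sum_{i=0}^nz_i^p,\qquad\bar m_p=\mathrm E[s_1^p].$$
Thus, $m_2=q$, $\bar m_1=0$ and $\bar m_2=1$. For a function $G$ of $m=(m_1,\dots,m_L)$, let $\tilde\lambda(G)$ be the value of $\lambda$ on the function $t\mapsto G(t\bar m)$.

Choose a bounded, compactly supported function $\chi$ with $\mathrm E[\chi(s_1)]=0$ and $\mathrm E[\chi(s_1)s_1]=1$. A combination of the indicators of two disjoint intervals of positive probability suffices.

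Condition on $s_1$ in the support of $\chi$. Uniformly in $s_1$, the moments of $Y=\sqrt n(m-\bar m)$ converge to those of a centered Gaussian vector whose covariance is that of $(s_2,s_2^2,\dots,s_2^L)$. This covariance is nonsingular because the source support is infinite. Consequently, the conditional Gram matrix of the monomials $Y^\beta$ with $|\beta|\le D$ has a uniformly bounded inverse. Furthermore,
$$\tilde\lambda(Y^\beta)=n^{|\beta|/2}\,\bar m^\beta\,\lambda\big((t-1)^{|\beta|}\big)=O(n^{d/2}),$$
because this vanishes for $|\beta|>d$.

Solving the Gram system gives a polynomial $\Psi$ in $Y$, with coefficients depending on $s_1$, such that $\mathrm E[\Psi^2\mid s_1]=O(n^d)$ and $\mathrm E[\Psi G(m)\mid s_1]=\tilde\lambda(G)$ for every polynomial $G$ of degree at most $D$. If $G$ is instead $\mu_\ell(m_2)$ times a fixed monomial, its Taylor remainder after degree $D$ has conditional $L^2$ norm $O(n^{-(D+1)/2})$ and is annihilated by $\tilde\lambda$. For such $G$, therefore,
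$$\mathrm E[\Psi G(m)\mid s_1]=\tilde\lambda(G)+O(n^{-(k+2)/2}).\tag{11}$$

Put $\psi=\chi(s_1)\Psi$. Because $\mathrm E[\Psi\mid s_1]=1$, the first three properties in equation (7) hold. By Lemma 1, the degrees $\ell\ge L$ contribute $O(n^{d-L/2})=O(n^{-k-2})$ to $Q(\psi)$.

It remains to treat $|\alpha|=\ell<L$. Let $b\le\ell$ be the number of indices $i\ge2$ with $\alpha_i>0$. For given $\ell$ and $b$, there are $O(n^b)$ such multi-indices. Because $\psi\mu_\ell(q)$ is symmetric in $s_2,\dots,s_n$, we may average $z^\alpha$ over permutations of these sources.

The average is a sum over $b$ distinct indices, divided by $(n-1)\cdots(n-b)$. Inclusion–exclusion expresses that sum, with coefficients independent of $n$, through products of at most $b$ power sums $\sum_{i\ge2}s_i^p=nm_p-1-s_1^p$. Hence, the average is a sum of boundedly many terms
$$C_n\,s_1^{p_0}m_{p_1}\cdots m_{p_j},\qquad C_n=O(n^{j-b}),\quad j\le b,\quad p_0+\dots+p_j\le\ell.$$
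By equation (11), the inner product of such a term with $\psi\mu_\ell(q)$ is
$$C_n\,\mathrm E[\chi(s_1)s_1^{p_0}]\;\bar m_{p_1}\cdots\bar m_{p_j}\;\lambda(t^j\mu_\ell)+O(n^{-(k+2)/2}).\tag{12}$$

The main term vanishes unless $p_0\ge1$ and $p_1,\dots,p_j\ge2$. In that case, $\ell=1+r+2j$ for some $r\ge0$. It also vanishes if $r+j\le k$, because then $t^j\mu_\ell\in V_k$. Thus, every surviving term satisfies $\ell-j\ge k+2$. Its contribution to $Q_\ell(\psi)$, summed over the $O(n^b)$ multi-indices, is
$$O\big(n^{-\ell}\,n^b\,n^{2(j-b)}\big)=O(n^{j-\ell})=O(n^{-k-2}).$$
The remainders in equation (12) contribute $O(n^{b-\ell}n^{-k-2})=O(n^{-k-2})$. $\square$

### 4.4 Lemma 4

*Assume (S). Let $y\equiv\mu_1(q)z/\bar\mu_1$ and $\mathcal L\equiv\operatorname{span}(y_0,\dots,y_n)\subset L^2$. If $\psi\perp\mathcal L$, then $Q(\psi)\le Cn^{-3}\|\psi\|^2$.*

*Proof.* Take $\|\psi\|=1$. In Lemma 1, the even degrees and degree one vanish, and the degrees $\ell\ge7$ contribute $O(n^{-7/2})$. In applying Gram matrix bounds below, we may restrict $\psi\mu_\ell(q)$ to $|q-1|\le1/2$, where its norm is bounded. This changes each inner product by less than any power of $n$.

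For degree five, $\mathrm E[z^\alpha z^{\alpha'}]$ is bounded, and it vanishes unless $\alpha_i+\alpha_i'$ is even for all $i\ge1$. Thus, $\alpha'$ can involve at most two sources absent from $\alpha$. The Gram matrix of these monomials has row sums $O(n^2)$, so $Q_5(\psi)=O(n^{-3})$.

For degree three, write $z_iz_j^2=z_i(z_j^2-1)+z_i$ for $i\ne j$. Each of the families $\{z_iz_jz_l\}_{i<j<l}$, $\{z_i^3\}_i$ and $\{z_i(z_j^2-1)\}_{i\ne j}$ is orthogonal with bounded norms. Hence,
$$n^3Q_3(\psi)\le C+Cn\sum_i\langle\psi,\mu_3(q)z_i\rangle^2.$$
Because $\psi\perp\mathcal L$, we may replace $\mu_3$ in the last sum by $\eta=\mu_3-\bar\mu_3\mu_1/\bar\mu_1$, which vanishes at one. The functions $\eta(q)z_i$ are orthogonal by symmetry and have squared norms $O(1/n)$. The sum is therefore $O(1/n)$. $\square$

*Remark.* With $T\equiv\sum_{i\ge2}(s_i^2-1)$, we have $q-1=(T+s_1^2)/n$ and $\mathrm E[T^2]=(n-1)(\kappa+2)$. By symmetry and Taylor's theorem, $\mathrm E[yy^T]$ and $\mathrm E[yz^T]$ are diagonal with entries $1+O(1/n)$, and
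$$\|y_i-z_i\|^2=(1+o(1))\rho_2\qquad(0\le i\le n).\tag{13}$$

### 4.5 Derivation of the contact orders

For ReLU, $\mu_1\equiv1/2$, so $d_0=\infty$. For odd $f$, write $h=\mu_1$. Then $V_k$ is spanned by the functions
$$t^bh^{(r+b)}(t),\qquad2r+b\le k,\tag{14}$$
of which there are $\lfloor(k+2)^2/4\rfloor$.

For the sign function, $h\propto\tau^{1/2}$ with $\tau=1/t$. The functions (14) are nonzero multiples of $\tau^{1/2+r}$, so $V_k$ consists of $\tau^{1/2}$ times the polynomials in $\tau$ of degree at most $\lfloor k/2\rfloor$.

For the error function, $h\propto\tau^{1/2}$ with $\tau=1/(1+2t)$. The functions (14) are nonzero multiples of $\tau^{1/2+r}(1-\tau)^b$, and the corresponding degree bound is $k$. In both cases, no Taylor coefficient of $\tau^{-1/2}$ at a positive point vanishes. Thus, $d_k$ is the degree bound plus one.

For $f=\tanh$, we claim that the functions (14) and the constant function are linearly independent. Suppose that a nontrivial combination $\sum c_{rb}t^bh^{(r+b)}$ is constant. The function $h$ is smooth up to $t=0$, with $h^{(j)}(0)=2^{-j}f^{(2j+1)}(0)$. Differentiating $j\ge1$ times at zero gives
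$$\sum_rP_r(j)\,f^{(2r+2j+1)}(0)=0,\qquad P_r(j)\equiv2^{-r}\sum_bc_{rb}\,j(j-1)\cdots(j-b+1).$$
Comparing Taylor coefficients shows that $\mathcal Df$ is constant, where $\mathcal D=\sum_rP_r(\tfrac12\xi\partial_\xi)\,\partial_\xi^{2r+1}$.

This operator has polynomial coefficients. It is nonzero because some $P_r$ is nonzero and different summands lower the degree of a monomial by different amounts. We now use a classical pole argument (cf. Stanley, 1980). The function $\tanh$ has infinitely many complex poles, so at one of them the leading coefficient of $\mathcal D$ is nonzero. There, the pole of the highest derivative cannot cancel. This contradiction proves the claim.

Linearly independent analytic functions have a Wronskian that is not identically zero (Bostan & Dumas, 2010). Hence, outside a countable set of points, the Wronskians of the functions (14), with and without the constant function, are nonzero for every $k$. Replacing $f(\xi)$ by $f(\beta\xi)$ amounts to moving the point of contact from $1$ to $\beta^2$. If $\beta^2$ is outside the exceptional set, the Wronskian without the constant gives $d_k\ge\dim V_k$, and the Wronskian with it gives $d_k\le\dim V_k$.

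Finally, by equation (6), error $O_P(n^{-j})$ is attainable exactly when $N$ is at least of order $n^{j+k+1}$, where $k$ is the least index with $d_k\ge j$. This gives the last column of the table.

### 4.6 Derivation of the exact constants

We prove Theorem 2, starting with the lower bound. Let $\rho=\rho_1+\rho_2$, and let $\varepsilon=s_1-c_0-\sum_jc_jf_j$ be the optimal residual. By equation (5) and Lemma 2, both $\|\varepsilon\|$ and $|c|$ are $O_P(\sqrt\rho)$.

Set $\psi=s_1(1-\beta T)$, with $\beta$ chosen so that $\psi\perp y_1$. Taylor's theorem gives $\beta\to2\bar\mu_1/((\kappa+2)\bar\mu_3)$. Thus,
$$\mathrm E[\psi]=0,\qquad\langle\psi,s_1\rangle=1,\qquad\|\psi\|^2=(1+o(1))/\rho_2.$$
By symmetry, $\psi\perp\mathcal L$, so Lemma 4 gives $Q(\psi)=O(n^{-2})$. Because $N\ll n^3$,
$$\langle\psi,\varepsilon\rangle=1+O_P\big(\sqrt{\rho N/n^2}\big)=1+o_P(1).\tag{15}$$
If $N/n^2\to\infty$, this already gives $\|\varepsilon\|^2\ge(1-o_P(1))\rho$. By passing to subsequences, we may therefore assume that $N=O(n^2)$, so that $|c|=O_P(\sqrt{n/N})$.

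Fix a large $L$, and define
$$\sigma_L^2=\sum_{\ell=3}^L\frac{\bar\mu_\ell^2}{\ell!},\qquad\theta_j=\sum_{\ell=3}^L\bar\mu_\ell\theta_{w_j}^\ell,\qquad\Theta=\sum_jA_{j1}\theta_j.$$
For fixed $g\in L^2$, the variable $A_{j1}\langle\theta_j,g\rangle$ has mean zero and second moment $O(n^{-4})\|g\|^2$. Indeed, the monomials $A_{j1}\prod_{i\in S}A_{ji}$ with $|S|\ge3$ are centered and orthogonal.

Consequently, the terms involving two different sensors have second moment $O(N^2n^{-5})$ in $\|\Theta\|^2$, and expected squared length $O(N^2n^{-4})$ in $\Phi\Theta$. Applying equation (10) to the remaining terms gives
$$\|\Theta\|^2\le(\sigma_L^2+o_P(1))\frac Nn,\qquad\big|\Phi\Theta-\sigma_L^2A_{\bullet1}\big|=o_P\big(\sqrt{N/n}\big),$$
where $A_{\bullet1}$ is the first column of $A$. Equation (3) and the tail bound of Lemma 1 from degree three similarly give $|\Phi s_1-\bar\mu_1A_{\bullet1}|=o_P(\sqrt{N/n})$.

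Because $\langle s_1,\varepsilon\rangle=o_P(1)$, it follows that $\bar\mu_1\,c\cdot A_{\bullet1}=1+o_P(1)$. Hence,
$$\langle\Theta,\varepsilon\rangle=-\sigma_L^2/\bar\mu_1+o_P(1).\tag{16}$$
Every monomial of $\Theta$ is odd in some $s_i$ with $i\ge2$, so $\Theta\perp\psi$. Bessel's inequality with equations (15) and (16) yields
$$\|\varepsilon\|^2\ge(1-o_P(1))\Big(\rho_2+\frac{n\sigma_L^2}{N\bar\mu_1^2}\Big).$$
Letting $L\to\infty$ gives $\mathbb E(1-\|\varepsilon\|^2/\rho)_+\to0$. Exchangeability of the sources and convexity then give $\mathbb E(1-\mathcal E/\rho)_+\to0$.

For the upper bound, apply the pseudoinverse of $\bar\mu_1(a,A)$ to $(f_j)_{j\le N}$. Because $N\gg n$, we have $(n/N)(a,A)^T(a,A)=I+o_P(1)$ in operator norm. The output is therefore $y+(I+o_P(1))\zeta$, where
$$\zeta=\frac n{N\bar\mu_1}\sum_jw_j\big(f_j-\mu_1(q)\,w_j\cdot z\big).$$
For fixed $s$, the summands are independent, and they are centered by equation (3). Thus, $\mathbb E\,\mathrm E|\zeta|^2/n=(1+o(1))\rho_1$.

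By equation (13), the variable $X=\mathrm E|y-z+\zeta|^2/n$ has mean $(1+o(1))\rho$, and $\mathcal E\le X+o_P(\rho)$. The lower bound gives $X/\rho\ge1-o_P(1)$. Together with its mean, this forces $X/\rho\to1$ in probability. $\square$

### 4.7 Analysis of the blind encoders

We prove Theorem 3 using the following form of Rudelson's inequality (Vershynin, 2012, Theorem 5.48). If $X_1,\dots,X_N$ are independent random vectors with common second moment $\Sigma$, then
$$\mathbb E\Big\|\frac1N\sum_jX_jX_j^T-\Sigma\Big\|_{\rm op}\le\max\big(\|\Sigma\|_{\rm op}^{1/2}\nu,\ \nu^2\big),\qquad\nu^2=\frac{C\log N}N\,\mathbb E\max_j|X_j|^2.$$
The bound does not involve the dimension, so it extends to $L^2$ by finite-dimensional approximation.

Let $\Pi$ be the projection onto $\mathcal L^\perp$. Taking $X_j=\Pi f_j$ and using Lemma 4 gives
$$\|\Phi\Pi\|_{\rm op}^2=O_P(N/n^3+\log n).\tag{17}$$
Next, the vectors $H_j=\mathrm E[f_jz]$ satisfy $|H_j|\le\|f_j\|$. Their second moment satisfies $v^T\Sigma v\ge Q_1(v\cdot z)\ge|v|^2/(Cn)$. Take $X_j=\Sigma^{-1/2}H_j$ and use $N\gg n\log n$. With probability tending to one,
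$$|\Phi g|^2\ge\frac N{Cn}\|g\|^2\quad\text{for every affine function }g.\tag{18}$$
We rescale $B$ so that $I\preceq B^TB\preceq KI$, which changes neither encoder.

*The ratio encoder.* We have $\mathrm E[xx^T]=(B\Phi)(B\Phi)^*$. By equation (18), its leading $n+1$ eigenvalues are at least $N/(Cn)$. Hence, for every $\psi\in L^2$,
$$|\mathrm E[u\psi]|=|\Lambda^{-1/2}P^TB\Phi\psi|\le C\sqrt{Kn/N}\,|\Phi\psi|.\tag{19}$$
Projecting $u$ onto $\mathcal L$ and using equation (17), we obtain $u=My+\varepsilon$, where $\varepsilon\perp\mathcal L$ and $\|\mathrm E[\varepsilon\varepsilon^T]\|_{\rm op}=O_P(\delta^2)$.

Because $\mathrm E[uu^T]=I$, $\mathrm E[yy^T]=I+O(1/n)$ and $1/n\le\delta$, the matrix $M$ is within $O_P(\delta)$ of an orthogonal matrix. Moreover, $\mathrm E[u]$ is within $O_P(\delta)$ of the zeroth column of $M$. By our choice of coordinates, the orthogonal matrix can therefore be taken to be $\operatorname{diag}(1,\Omega)$. Absorbing the difference into $\varepsilon$ preserves its bound and gives
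$$u_0=y_0+\varepsilon_0,\qquad(u_1,\dots,u_n)=y_0\Omega s+\varepsilon_{1:n}.$$
Thus,
$$\hat s-\Omega s=\frac{\varepsilon_{1:n}+(y_0-[u_0])\,\Omega s}{[u_0]}.$$
When $q\le2$ and $y_0\in[1/2,2]$, we have $|y_0-[u_0]|\le|\varepsilon_0|$ and $|s|^2\le2n$. The complementary event is negligible because $|y_0-[u_0]|\le|y_0|+2$. This proves $\operatorname{err}(\hat s)=O_P(\delta^2)$.

*Ordinary PCA.* Equation (18), applied to the span of $s_1,\dots,s_n$, also bounds the leading $n$ eigenvalues of the centered covariance from below. Hence, the inequality in (19) holds for $u_{\rm PCA}$ and every centered $\psi$.

Let $\eta$ be $y_0-\mathrm E[y_0]$ normalized to unit norm. The centered functions decompose orthogonally into $\operatorname{span}(y_1,\dots,y_n)$, the line through $\eta$, and a subspace of $\mathcal L^\perp$. The projection of $\eta$ onto $\mathcal L$ is $O(n^{-1/2})y_0$, and $Q(y_0)=O(1/n)$ by Lemma 1. Together with Lemma 4, this gives $Q(\eta)=O(n^{-2})$. Hence, $|\mathrm E[u_{\rm PCA}\eta]|^2=O_P(K/n)=O_P(n\delta^2)$.

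Using equation (17) for the third subspace, we obtain
$$u_{\rm PCA}=My_{1:n}+\varepsilon,\qquad\mathrm E|\varepsilon|^2=O_P(n\delta^2),\qquad\|y_1\|^2MM^T=I-\mathrm E[\varepsilon\varepsilon^T].$$
The singular values $\tau_i\le1$ of $\|y_1\|M$ satisfy $\sum_i(1-\tau_i)^2\le\sum_i(1-\tau_i^2)=\mathrm E|\varepsilon|^2$. Because $\|y_1\|=1+O(1/n)$, the orthogonal polar factor $\Omega$ of $M$ satisfies $\mathrm E|u_{\rm PCA}-\Omega y_{1:n}|^2/n=O_P(\delta^2)$.

Finally, $\mathrm E[y_{1:n}s^T]$ is a positive multiple of $I$, so equation (13) gives $\operatorname{err}(y_{1:n})=(1+o(1))\rho_2$. When $n\delta^2\to0$, the triangle inequality completes the proof. $\square$
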